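# A Short Proof of Distributed Finite Time Termination of Ratio Consensus with Bounded Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio consensus lets the agents of a directed network approach the average of their initial values even when messages are delayed. Prakash, Talukdar, Attree, Patel and Salapaka showed that a max-min test stops this iteration in finite time. Their proof invokes a convergence theorem that rests on an augmented graph and on the ergodic theory of matrix products. This article gives a self-contained proof under the same assumptions: a fixed strongly connected graph, column stochastic weights with positive diagonal, and arbitrary time-varying delays, with known bounds on the delays and the diameter. One elementary estimate for nonnegative solutions of the update rule yields convergence to the average, a geometric rate and an explicit bound on the stopping time. An example shows that the original test need not certify the accuracy of the final ratios. It does so when initialized from a short history of ratios.

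## I. INTRODUCTION

Computing an average by local communication is a basic task in networked control. On a directed graph it can be done by push-sum [2], also called ratio consensus [3], in which each agent runs two copies of a linear iteration and divides one by the other. The ratios generally reach the average only in the limit, so the agents need a rule for stopping. Yadav and Salapaka [4] obtained such a rule for linear averaging from maximum and minimum consensus, and [5] carried it over to ratio consensus. Prakash et al. [1] treated bounded time-varying delays. Their main result, Theorem 4.3 of [1], states that the resulting algorithm terminates in finite time.

The difficulty in that result is to show that the spread of the ratios tends to zero. Both [1] and the later termination proof in [7] take this from Hadjicostis and Charalambous [6]. There, delays are replaced by virtual nodes, long products of the enlarged matrices are shown to be indecomposable and aperiodic, and a theorem of Wolfowitz [8] is applied. A more elementary route to the convergence of push-sum appears in [9], [10], [11]. It rewrites the ratios as a row stochastic iteration, bounds the denominators from below, deduces that the new matrices contract, and finally identifies the limit. When undelivered messages are present, as in [10], it also needs buffer nodes whose denominators can vanish. Geometric convergence under bounded delays is known as well [12].

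This article observes that one of these steps suffices. The usual argument that bounds the denominator $y$ from below [6], [9], [10] works for every nonnegative solution of the update rule. Apply it to $x-my$, where $x$ is the numerator and $m$ is the smallest recent ratio. It then says that $m$ covers a fixed fraction of its distance to the average in a fixed time. No virtual nodes, matrix products or ergodicity theorem are needed, and the limit does not have to be identified separately. The convergence proof consists of Lemma 4.1 and Theorem 4.1 below and uses no cited result.

The ingredients are not new. Subtracting a minimum and applying a lower bound for nonnegative solutions is a classical device, both for Markov chains (see [13]) and in the use of Harnack inequalities [14]. For push-sum, the closest precedent is that of Gerencsér and Hendrickx [15], who shift the minimum ratio to zero in order to contract the spread under random transmission failures. The contribution here is to combine this shift with conservation of mass, directly on the delayed recursion.

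Section II fixes the notation and assumptions, and Section III describes the iteration. Section IV contains the proof. Section V gives an example concerning accuracy, and Section VI concludes.

## II. DEFINITIONS

The following definitions describe the setting of [1] and are assumed throughout.

*Definition 1:* (Network) $G=(V,E)$ is a fixed strongly connected directed graph with $N\ge2$ nodes. The set of nodes with a link to $i$ is $N_i$. The integer $D$ is an upper bound on the diameter, so any node can be reached from any other over at most $D$ links.

*Definition 2:* (Weights) $P=[p_{ij}]$ is a nonnegative matrix whose columns sum to one, with $p_{ij}>0$ exactly when $j\in N_i\cup\{i\}$. Its smallest positive entry is $p$. Since the diagonal is positive, the primitivity assumed in [1] amounts to strong connectivity of $G$.

*Definition 3:* (Delays and Packets) At each time $s=0,1,2,\dots$, node $j$ sends one packet to every $i$ with $p_{ij}>0$, including itself. The delay $\tau_{ij}(s)\in\{0,\dots,\bar\tau\}$ is arbitrary, except that $\tau_{jj}(s)=0$. The packet arrives at time $t=s+1+\tau_{ij}(s)$ and is written $(j,s)\to(i,t)$. Packets may overtake one another or arrive together.

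*Definition 4:* (Window) For $k\ge0$,
$$W(k):=\{(j,s): j\in V,\ \max(0,k-\bar\tau)\le s\le k\}.$$
A packet that arrives after time $k$ was sent no earlier than $k-\bar\tau$. It was therefore sent either from $W(k)$ or after time $k$.

## III. RATIO CONSENSUS WITH DELAYS

Let the packet $(j,s)\to(i,t)$ carry the amount $p_{ij}u_j(s)$, and let each node add up what it receives:
$$u_i(t)=\sum_{(j,s)\to(i,t)}p_{ij}\,u_j(s),\qquad i\in V,\ t\ge1. \tag{1}$$
Ratio consensus runs two solutions of (1) with the same delays: a numerator $x$ with arbitrary real initial values, and a denominator $y$ with $y_i(0)=1$. These are the two update rules of [1], with the indicator functions absorbed into the range of summation. Every linear combination of $x$ and $y$ also solves (1).

Since $y_i(t)\ge p_{ii}^{\,t}>0$, the ratios are well defined. Write
$$r_i(t):=\frac{x_i(t)}{y_i(t)},\qquad \mu:=\frac1N\sum_jx_j(0),\qquad \Delta:=\max_jx_j(0)-\min_jx_j(0).$$

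## IV. PROOF OF FINITE TIME TERMINATION

The extreme ratios are studied first, and the stopping rule afterwards. As in [1], let
$$M(k):=\max_{(j,s)\in W(k)}r_j(s),\qquad m(k):=\min_{(j,s)\in W(k)}r_j(s).$$
Set
$$L:=D(1+\bar\tau)+\bar\tau,\qquad \delta:=\frac{p^L}{N(1+\bar\tau)}\in(0,1).$$
The following lemma says that a nonnegative solution soon gives every node a fixed share of its total mass.

*Lemma 4.1:* Let $u$ solve (1) and be nonnegative on $W(k)$. Put $S:=\sum_ju_j(0)$. Then, for every $i\in V$,
$$0\le u_i(t)\le S\quad\text{for } t\ge k, \tag{2}$$
$$u_i(t)\ge\delta S\quad\text{for } t\ge k+D(1+\bar\tau). \tag{3}$$

*Proof:* By (1), Definition 4 and induction on time, $u$ is nonnegative at all times after $k$. The hypothesis thus persists when $k$ is increased. It suffices to prove (2) for $t=k$ and (3) for $t=k+D(1+\bar\tau)$.

For every $n\ge0$, the packets sent at or before time $n$ and arriving after time $n$ carry $S$ in total. For $n=0$ this holds because the columns of $P$ sum to one. Passing from $n-1$ to $n$ removes the packets arriving at time $n$ and adds those sent at time $n$, and each of these two groups carries $\sum_ju_j(n)$.

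For $n=k$, these packets include all those sent at time $k$, and each of them was sent from $W(k)$. Hence
$$\sum_ju_j(k)\ \le\ S\ \le\sum_{(j,s)\in W(k)}u_j(s).$$
The left inequality gives (2). The right one gives a pair $(j,s)\in W(k)$ with $u_j(s)\ge S/(N(1+\bar\tau))$.

Starting from $(j,s)$, follow packets along a shortest path to $i$. This reaches $i$ by time $s+D(1+\bar\tau)\le t$. Then follow packets from $i$ to itself until time $t$. The chain has at most $t-s\le L$ packets. By (1) and nonnegativity, the value of $u$ at the end of each packet is at least $p$ times its value at the start. Therefore $u_i(t)\ge p^Lu_j(s)\ge\delta S$. ∎

*Theorem 4.1:* Under Definitions 1–3, for every $k\ge0$ the interval $[m(k),M(k)]$ contains $\mu$ and all ratios $r_i(t)$ with $t\ge k$. Moreover,
$$\mu-m(k+L)\le(1-\delta)\big(\mu-m(k)\big),\qquad M(k+L)-\mu\le(1-\delta)\big(M(k)-\mu\big). \tag{4}$$

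*Proof:* Applied to $y$ at time $0$, (2) gives $y_i(t)\le N$ for all $i$ and $t$. Now take $u=x-m(k)y$, which is nonnegative on $W(k)$ and has $S=N(\mu-m(k))$. By (2), $\mu\ge m(k)$ and $r_i(t)\ge m(k)$ for $t\ge k$. Every $(i,t)\in W(k+L)$ has $t\ge k+D(1+\bar\tau)$, so (3) gives
$$r_i(t)-m(k)=\frac{u_i(t)}{y_i(t)}\ \ge\ \frac{\delta S}{N}=\delta\big(\mu-m(k)\big). \tag{5}$$
Minimizing over $W(k+L)$ gives the first inequality in (4). Replacing $x$ by $-x$ gives the statements about $M$. ∎

*Corollary 4.1:* For all $k\ge0$,
$$M(k)-m(k)\le(1-\delta)^{\lfloor k/L\rfloor}\Delta .$$
In particular, $M(k)$, $m(k)$ and every $r_i(k)$ converge to $\mu$.

*Proof:* By Theorem 4.1, the intervals $[m(k),M(k)]$ are nested and contain $\mu$. The first has length $\Delta$. Add the two inequalities in (4) and iterate. ∎

*Remark 1:* Corollary 4.1 contains Theorem 3.1 of [1], which is quoted there from [6], as well as Theorem 4.2 of [1]. The strict monotonicity in Theorem 4.1 of [1] is not needed below, but it also follows. If the ratios at time $k$ are not all equal, then some $u_i(k)$ in the proof above is positive. So $S>0$ by (2), and $m(k+L)>m(k)$ by (5). By symmetry, $M(k+L)<M(k)$.

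### A. Maximum and Minimum Consensus Protocols

Each node keeps two further numbers $z_i$ and $w_i$, and attaches them to its packets. From the moment they are initialized, time is divided into rounds of $1+\bar\tau$ steps, during which they are held fixed. At the end of a round, node $i$ replaces $z_i$ by the largest of its own value and the $z$-values it has received from that round. It updates $w_i$ in the same way with the minimum. The next fact is standard (compare Lemmas 4.5 and 4.7 of [1]).

*Lemma 4.2:* After $D$ or more rounds, every node holds the largest initial $z$-value and the smallest initial $w$-value.

*Proof:* A packet sent at the start of a round arrives by its end, so a round replaces $z_i$ by $\max_{j\in N_i\cup\{i\}}z_j$. After $d$ rounds, $z_i$ is therefore the largest initial value among the nodes that reach $i$ over at most $d$ links. For $d\ge D$ these are all the nodes. The same argument applies to $-w$. ∎

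### B. The Termination Algorithm

**Algorithm 1** (from [1]). Fix a tolerance $\rho>0$ and an integer epoch length $T\ge D(1+\bar\tau)$. Each node $i$ updates $x_i$ and $y_i$ by (1), and does the following for $n=0,1,2,\dots$

1. At time $nT$, set $z_i=w_i=r_i(nT)$.
2. Run the protocols of Section IV-A until time $(n+1)T$.
3. Stop if $z_i-w_i<\rho$. Otherwise begin the next epoch.

*Remark 2:* The text of [1] uses $T=L$ and its pseudocode uses $T=L+1$. Both are covered. The rounds above follow the text of [1] and the proof of its Lemma 4.5: they are counted from the latest initialization, and a received value is kept until the round ends. Accordingly, the offset $\psi$ in that pseudocode is read as the time of the latest initialization, and the indicators in its max and min updates are read as selecting received packets.

*Theorem 4.2:* (Theorem 4.3 of [1], with a time bound) Under Definitions 1–3, for every $x(0)$, every $\rho>0$ and every sequence of delays bounded by $\bar\tau$, Algorithm 1 stops at all nodes at the same finite time. This time is less than $qL+2T$, where $q$ is the least nonnegative integer with $(1-\delta)^q\Delta<\rho$.

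*Proof:* Suppose no node has stopped by time $nT$. By Lemma 4.2, at time $(n+1)T$ every node tests the same number,
$$\max_jr_j(nT)-\min_jr_j(nT)\ \le\ M(nT)-m(nT).$$
So the nodes all stop or all continue. By Corollary 4.1, this number is less than $\rho$ once $nT\ge qL$. The first such $n$ satisfies $(n+1)T<qL+2T$. ∎

This completes the proof of the main theorem of [1]. That theorem concerns termination only. A small change to step 1, which needs no extra communication, also guarantees accuracy.

*Corollary 4.2:* Suppose that step 1 instead sets $z_i$ and $w_i$ to the largest and smallest of the node's own ratios $r_i(s)$ with $\max(0,nT-\bar\tau)\le s\le nT$. Then Theorem 4.2 still holds, and at the stopping time $|r_i-\mu|<\rho$ for all $i$.

*Proof:* The number tested at time $(n+1)T$ is now exactly $M(nT)-m(nT)$, so the preceding proof applies. By Theorem 4.1, both $\mu$ and $r_i((n+1)T)$ lie in $[m(nT),M(nT)]$. When the nodes stop, this interval has length less than $\rho$. ∎

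## V. AN EXAMPLE

The accuracy statement of Corollary 4.2 can fail for the original step 1, because the ratios at a single instant do not account for packets in transit.

Take two nodes with $p_{11}=p_{22}=a$ and $p_{12}=p_{21}=b=1-a$. Let both links have constant delay $1$, and let $x(0)=(1,-1)$. Then $\mu=0$ and $D=\bar\tau=1$, so the two epoch lengths of [1] are $T=3$ and $T=4$. By symmetry, $y_1=y_2$ and $x_1=-x_2=f$, where
$$f(t+1)=af(t)-bf(t-1),\qquad f(-1)=0,\quad f(0)=1.$$
Both $f(3)=a^3-2ab$ and $f(4)=a^4-3a^2b+b^2$ are negative at $a=1/2$ and positive at $a=1$. For either value of $T$, choose $a\in(1/2,1)$ with $f(T)=0$.

Then $f(T-1)\ne0$, since otherwise running the recursion backwards would give $f(0)=0$. Restarting the recursion at time $T$ gives $f(T+1+n)=-bf(T-1)f(n)$ for $n\ge-1$. In particular,
$$f(2T)=-bf(T-1)^2\ne0.$$
The first test sees the spread $2$ and the second sees the spread $0$. For every $\rho\le2$, the nodes therefore stop at time $2T$ with a nonzero error that does not depend on $\rho$. For small $\rho$, this error exceeds the tolerance.

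## VI. CONCLUSIONS

On a fixed strongly connected graph with column stochastic weights, positive self-weights and bounded delays, finite time termination of ratio consensus follows from one estimate: a nonnegative solution of the update rule soon places a fixed share of its conserved mass at every node. Applied to $x-m(k)y$ and $M(k)y-x$, this estimate moves both extreme ratios geometrically towards the average. It recovers the termination theorem of [1] together with the convergence theorem on which that result relied, and it bounds the stopping time. If the test is initialized from each node's last $1+\bar\tau$ ratios, the final ratios are also within the prescribed tolerance of the average.
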